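# Nearest Neighbor Distances of Equilibrium Hard Spheres and the Breakdown of the Liquid Equation of State in High Dimensions

Claude

*Autonomous unpublished manuscript*

For identical hard spheres in equilibrium on a flat torus, we bound the power-weighted mean nearest neighbor distance from below in terms of the pressure. The bound holds in every dimension, for any number of spheres and at every density below close packing. In the planar thermodynamic limit it gives the mean gap between nearest neighbors up to an absolute constant factor. In large dimension $n$, we prove that the limiting excess chemical potential is at most $\frac12 n\log n$ at packing fractions between $2^{-n}$ and $n^{\kappa}2^{-n}$, for any fixed $\kappa<2$. Hence the liquid (second virial) equation of state breaks down no later than at packing fraction $(\frac12+o(1))2^{-n}n\log n$, half the predicted ideal glass density. We also show that Torquato's packing fraction bound on the mean nearest neighbor distance fails for the equilibrium model in dimension 24 and in all sufficiently large dimensions.

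Keywords: nearest neighbor distances, hard spheres, pressure, sphere packing

## 1. Introduction

Let $(X_i)_{i=1}^M$, $M\ge2$, be independent uniform points on the Euclidean torus $\mathcal C=(\mathbb R/L\mathbb Z)^n$, $L>2$. Let $Q_M(\sigma)$ be the probability that all their mutual distances are at least $\sigma$, and assume $Q_M(1)>0$. Conditioning on this event with $\sigma=1$ gives the equilibrium model of hard spheres of unit diameter. We study the distance $d_{i,k}$ from $X_i$ to its $k$-th nearest neighbor under the conditioned law, mainly for $k=1$. The reduced pressure $pL^n/(Mk_BT)$ is

$$Z_M=1-\frac{Q_M'(1)}{nMQ_M(1)},$$

where the derivative is taken from the right.

Write $\lambda$ for Lebesgue measure, $V_n$ for the volume of the unit ball and $\Delta_n$ for the maximal density of a sphere packing. In the *thermodynamic limit*, $n$ is fixed, $M,L\to\infty$, and the packing fraction $2^{-n}V_nM/L^n$ tends to some $\phi\in(0,\Delta_n)$. We set $\eta=2^n\phi$. It is classical (Ruelle (1969), Chapter 3) that the excess free energy

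$$f(\phi)=-\lim \frac1M\log Q_M(1)\ge0 \tag{1.1}$$

exists and that $f(\phi)+\log\phi$ is a convex function of $1/\phi$. The periodic boundary makes no difference, because the volume of admissible configurations lies between the corresponding volumes for cubes of sides $L-1$ and $L$. The limiting reduced pressure is $Z=1+\phi f'(\phi)$, where we use the left derivative, and the excess chemical potential is $f+Z-1$. The lower and upper limits of $E[d_{i,1}]$ are denoted by $\underline d$ and $\overline d$.

Torquato (1995) gave two upper bounds on the mean nearest neighbor distance (see also Torquato (2018)):

$$E[d_{i,1}]\le1+\frac1{2n(Z-1)}, \tag{1.2}$$

$$E[d_{i,1}]\le1+\frac1{n\eta}. \tag{1.3}$$

They were derived for ergodic isotropic packings from properties of the density of centers on the surface of an empty ball, the central quantity in the scaled particle theory of Reiss *et al.* (1959). For radii at least one, this density should be no smaller than its value at radius one in the case of (1.2), and no smaller than the bulk density in the case of (1.3).

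The lower bounds known to us require the whole pair correlation function, as in Torquato *et al.* (2008). Liitiäinen *et al.* (2008) proved a non-asymptotic lower bound for independent points and asked whether hard spheres admit an analogue, and how tight it would be. Our first theorem provides one.

**Theorem 1.1.** *For all $u\ge0$ and $\alpha>0$,*

$$P(d_{i,1}^n\le1+u)\le2(Z_M-1)u, \tag{1.4}$$

$$E[d_{i,1}^\alpha]\ge\int_0^1\Big(1+\frac{s}{2(Z_M-1)}\Big)^{\alpha/n}ds\ge1+\frac{\alpha}{n(4Z_M-3)}. \tag{1.5}$$

*In the thermodynamic limit at any $0<\phi<\Delta_n$, the upper limit of the probability and the lower limit of the expectation satisfy the same inequalities with $Z$ in place of $Z_M$. Moreover,*

$$Z\le\frac{\log(e/\phi)+n\log\big(2n/\log(\Delta_n/\phi)\big)}{1-(\phi/\Delta_n)^{1/2}}. \tag{1.6}$$

At high pressure, the mean gap $E[d_{i,1}]-1$ is therefore at least about half of what (1.2) allows. In addition, (1.3) must fail whenever $4Z-3<\eta$. For example, take $n=24$ and one quarter of the Leech lattice density $\pi^{12}/12!$. Then (1.6) gives $Z<188$, while $\eta>8000$. The mean gap exceeds the value allowed by (1.3) more than tenfold.

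Our main result concerns large $n$. Analyses of the virial series by Frisch *et al.* (1985) and Frisch & Percus (1999) give the liquid equation of state

$$Z-1\sim\eta/2 \tag{1.7}$$

up to exponentially large $\eta$. The replica theory of Parisi & Zamponi (2010), which sets crystallization aside, predicts that this liquid ends in an ideal glass transition at $\eta\sim n\log n$. We show that the equilibrium model leaves (1.7) earlier. Throughout, the thermodynamic limit is taken before $n\to\infty$.

**Theorem 1.2.** *For each $1<\kappa<2$ there are $C_\kappa$ and $n_\kappa$ with the following property. If $n\ge n_\kappa$ and $1\le\eta\le n^\kappa$, then $\phi<\Delta_n$ and*

$$f+Z\le\frac n2\log\frac{n}{\log n}+C_\kappa n\le\frac{n\log n}{2},\qquad \underline d\ge1+\frac1{2n^2\log n}. \tag{1.8}$$

*In particular, (1.3) fails whenever $2n\log n<\eta\le n^\kappa$. Furthermore, for each fixed $\beta>1/2$ and all large $n$, there is $\eta\in[1,\beta n\log n]$ at which $Z-1\le\eta/(4\beta)$. Thus (1.7) cannot hold uniformly on that interval.*

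The closest earlier work is Klartag's (2025) bound $\Delta_n\ge cn^22^{-n}$. Inserted into (1.6), it already refutes (1.3) for large $n$. However, allowing each sphere to move in a small ball around a site of such a packing costs a free energy of about $n\log n$ per sphere, which is too much to beat the glass prediction. We adapt Klartag's idea to construct a dense lattice in which the spheres have much more room.

The last theorem shows that the lower bound has the correct order for hard disks at all densities.

**Theorem 1.3.** *Let $n=2$, $0<\phi<\Delta_2=\pi/\sqrt{12}$ and $a=(\Delta_2/\phi)^{1/2}$. There are absolute constants $c,C>0$ such that*

$$\frac1{4(a^2-1)}\le Z-1\le\frac{C}{a^2-1},\qquad c(a-1)\le\underline d-1\le\overline d-1\le a-1.$$

*Consequently $\overline d-1\le C/(Z-1)$, which is (1.2) up to a constant factor in the gap.*

## 2. A Geometric Lower Bound

We begin with a monotonicity property. Its geometric ingredient is the concavity of parallel volume due to Kneser (1951).

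**Lemma 2.1.** *The function $F_M(u)=P(d_{i,1}^n\le1+u)$ is continuous and concave on $[0,\infty)$, and $F_M(0)=0$.*

*Proof.* Fix all points other than $X_i$, and let $W(r)$ be the volume of the set of points of $\mathcal C$ within distance $r$ of them. Lift them periodically to $\mathbb R^n$, and let $R_j$ be the radial function of the Voronoi cell of $X_j$ about $X_j$. Polar coordinates give

$$W(r)=\frac1n\sum_{j\ne i}\int_{S^{n-1}}\min\{r^n,R_j(e)^n\}\,de,$$

which is continuous and concave in $r^n$. Given the other points, $X_i$ is uniform on the set at distance at least one from them. Therefore

$$P(d_{i,1}^n\le1+u\mid (X_j)_{j\ne i})=\frac{W((1+u)^{1/n})-W(1)}{L^n-W(1)}. \tag{2.1}$$

Taking expectations proves the lemma. □

The next lemma is the familiar virial identity, which we prove in the form needed here.

**Lemma 2.2.** *The right derivative $h=F_M'(0)$ is finite and positive, and $h=2(Z_M-1)$.*

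*Proof.* Before conditioning, the difference vectors of any two distinct pairs of points are independent and uniform. So for fixed $M$ and $L$, also after conditioning, a given pair has its distance in $[1,1+t)$ with probability $O(t)$, and two given pairs do so with probability $O(t^2)$. This shows that $h$ is finite. It is positive because $F_M$ is concave and tends to one. By inclusion-exclusion,

$$1-\frac{Q_M(1+t)}{Q_M(1)}=\frac M2P(d_{i,1}<1+t)+O(t^2)=\frac{Mnh}{2}\,t+o(t).$$

Hence $Z_M$ exists and equals $1+h/2$. □

Concavity gives $F_M(u)\le hu$, which is (1.4). Thus $d_{i,1}^n-1$ is stochastically larger than a uniform variable on $[0,1/h]$, and the first inequality in (1.5) follows. For the second, integrate

$$(1+s/h)^{\alpha/n}\ge1+\frac\alpha n\log(1+s/h)\ge1+\frac\alpha n\cdot\frac{2s}{2h+1},\qquad0\le s\le1,$$

where we used $\log(1+x)\ge2x/(2+x)$ for $x\geq 0$.

## 3. The Thermodynamic Limit

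### (a) Close Pairs

The convergence in (1.1) does not by itself imply $Z_M\to Z$. We therefore prove the limiting form of (1.4) directly.

**Lemma 3.1.** *For $0<\phi<\Delta_n$ and $u>0$, we have $\limsup F_M(u)\le2(Z-1)u$.*

*Proof.* Constants in this proof depend only on $n$ and $\phi$. Fix a small $t\in(0,1/2)$ and put $u_t=(1+t)^n-1$. Let $N$ count the indices with $d_{i,1}<1+t$. Call a pair *isolated* if its distance is less than $1+t$ and every other point is at distance at least $1+2t$ from both members. Isolated pairs are disjoint; let $Y$ be their number.

We first show that

$$E[N-2Y]\le Ct^2M+o(M). \tag{3.1}$$

Call a triple *crowded* if one member is at distance less than $1+2t$ from the other two. Every point counted by $N-2Y$ belongs to a crowded triple. Take a maximal disjoint family of crowded triples, of size $m^*$. Every point of a crowded triple is within distance $4$ of a point of this family, so comparing volumes gives $N-2Y\le3\cdot9^nm^*$.

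Let $m=\lceil\gamma M\rceil$ with $0<\gamma\le1/6$. Take a union bound over families of $m$ disjoint triples, and discard the exclusion constraints between each triple and the remaining points. This gives

$$P(m^*\ge m)\le\frac{M^{3m}}{m!}\Big(\frac{Ct}{M}\Big)^{2m}\frac{Q_{M-3m}(1)}{Q_M(1)}.$$

By convexity, $f$ is locally Lipschitz, so (1.1) bounds the last ratio by $e^{Cm+o(M)}$. The probability is then at most $(C_1t^2/\gamma)^me^{o(M)}$. It tends to zero for $\gamma=2C_1t^2$, which proves (3.1).

Next fix $0<s<t$. Given an admissible configuration and any subset of its isolated pairs, contract each chosen pair about its midpoint. Change its length $r\in[1,1+t)$ to $r'\in[1-s,1)$ by the increasing bijection for which $(r')^n$ is affine in $r^n$. Each contraction has Jacobian

$$J=\frac{1-(1-s)^n}{u_t}.$$

Points move by less than $t$, so all other distances remain at least one. The chosen pairs are thus exactly the pairs at distance less than one in the image. Hence the image determines both the subset and the original configuration. All distances in the image are at least $1-s$. Summing over subsets and using Jensen's inequality, we obtain

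$$\frac{Q_M(1-s)}{Q_M(1)}\ge E[(1+J)^Y]\ge(1+J)^{E[Y]}.$$

By scaling and (1.1),

$$\limsup\frac{E[Y]}M\le\frac{f(\phi)-f((1-s)^n\phi)}{\log(1+J)}.$$

The right side tends to $(Z-1)u_t$ as $s\to0$. Together with (3.1), this gives $\limsup F_M(u_t)\le2(Z-1)u_t+Ct^2$. For $u_t\le u$, Lemma 2.1 yields $F_M(u)\le(u/u_t)F_M(u_t)$. Letting $t\to0$ completes the proof. □

The lemma implies $Z>1$. Indeed, for a large fixed $R$, at most half of the points can have $d_{i,1}\ge R$, since the open balls of radius $R/2$ around them are disjoint. The limiting form of (1.5) now follows by applying Fatou's lemma to the tail integral for $E[d_{i,1}^\alpha]$.

### (b) A Bound on the Pressure

The following combination of a cell construction with convexity is classical in spirit; compare Salsburg & Wood (1962) and Fisher (1965).

**Lemma 3.2.** *Let $\Lambda\subset\mathbb R^n$ be a periodic set with $\rho'$ points per unit volume, where $\phi'=2^{-n}V_n\rho'<\Delta_n$. Suppose that $K$ is a convex body whose translates by distinct points of $\Lambda$ are at distance at least one. Then for $0<\phi<\Delta_n$,*

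$$f(\phi)+\Big(1-\frac\phi{\phi'}\Big)Z(\phi)\le1+\log\frac{V_n}{\eta\,\lambda(K)}. \tag{3.2}$$

*Proof.* A cube of side $L-1$ contains $M\sim\rho'L^n$ of the translates. Placing one point in each gives an admissible configuration on the torus. Thus $Q_M(1)\ge M!\,(\lambda(K)/L^n)^M$, and

$$f(\phi')\le1-\log(\rho'\lambda(K)).$$

The supporting line inequality for $f+\log\phi$, as a function of $1/\phi$, reads

$$f(\phi')+\log\phi'\ge f(\phi)+\log\phi+(1-\phi/\phi')Z(\phi).$$

Combining the two proves (3.2). □

Periodic packings have densities arbitrarily close to $\Delta_n$. Scale them so that the spheres have diameter $a'>1$, and let $K$ be the ball of radius $(a'-1)/2$. Lemma 3.2 gives

$$f+\Big(1-\frac{(a')^n\phi}{\Delta_n}\Big)Z\le\log\frac e\phi-n\log(a'-1). \tag{3.3}$$

Choose $a'=(\Delta_n/\phi)^{1/(2n)}$, and use $f\ge0$ and $a'-1\ge\log a'$. This proves (1.6) and completes the proof of Theorem 1.1.

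## 4. High Dimensions

### (a) A Dense Lattice with Large Cells

As in Klartag (2025), we deform a random lattice by a random symmetric matrix and gain density from the second-order term of the determinant. In place of his stochastic process we estimate the Gaussian measure of an intersection of slabs, a device used by Gluskin (1989). The slabs are chosen so that every lattice vector keeps a fixed proportion of its logarithmic length. This additional control produces the large cells.

We use three published results.

1. Siegel (1945): for $n\geq 2$ and any $v_0>0$, there is a random lattice $\Lambda$ of covolume $v_0$ such that $E\sum_{v\in\Lambda\setminus\{0\}}\psi(v)=v_0^{-1}\int\psi\,d\lambda$ for all nonnegative measurable $\psi$.
2. Royen (2014): the centered Gaussian measure of an intersection of closed convex sets symmetric about the origin is at least the product of their measures. By taking limits, this holds for countable intersections.
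3. Laurent & Massart (2000): $P(\chi_D^2\le D-2\sqrt{Dx})\le e^{-x}$ for $x>0$.

**Lemma 4.1.** *Fix $0<\theta<1$. For all large $n$ there are a lattice $\Lambda'$ with minimum distance greater than one and a convex body $K$, whose translates by $\Lambda'$ are at mutual distance at least one, such that*

$$\frac{V_n}{\operatorname{covol}\Lambda'}\ge n^{2\theta^3-o(1)},\qquad\log\frac{V_n}{\lambda(K)}\le\frac n2\log\frac n{\log n}+O_\theta(n).$$

*Proof.* Put $b_1=2\sqrt{\theta\log n}$ and $b_2=\sqrt{\log n}$, with $n$ so large that both exceed one. For $v\ne0$, write $y(v)=n\log\|v\|$ and $e_v=v/\|v\|$. Sums and products below run over nonzero lattice vectors.

*The initial lattice.* Take Siegel's random lattice of covolume $10V_n$. The numbers $y(v)$ have intensity $e^y\,dy/10$. Hence the expected number of vectors with $y(v)<1$ is $e/10$, and

$$E\sum_ve^{-y(v)^2/(2b^2)}=\frac{\sqrt{2\pi}}{10}\,b\,e^{b^2/2}.$$

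Since $e+2\sqrt{2\pi}<10$, Markov's inequality provides a lattice $\Lambda$ for which all $y(v)\ge1$ and the sum is at most $be^{b^2/2}$ for both $b=b_1$ and $b=b_2$.

For a standard normal variable $\xi$, let $p_v=P(|\xi|\le y(v)/b)$. Then $p_v\ge1/(3b)$ and $1-p_v\le e^{-y(v)^2/(2b^2)}$. Using $-\log p\le(1-p)/p$, we get

$$\Pi(b):=\prod_vp_v\ge\exp\big(-3b^2e^{b^2/2}\big),\qquad b\in\{b_1,b_2\}. \tag{4.1}$$

*The deformation.* Let $G$ be a standard Gaussian vector in the space of symmetric $n\times n$ matrices with the Hilbert-Schmidt norm. This space has dimension $D=n(n+1)/2$, and $\langle Ge,e\rangle$ is standard normal for each unit vector $e$. Consider the conditions

$$\|G\|_{\rm op}\le2\sqrt n,\qquad|\langle Ge_v,e_v\rangle|\le y(v)/b_1\quad\text{for all }v. \tag{4.2}$$

The first has probability at least $1/2$ for large $n$, by the standard fact that $\|G\|_{\rm op}/\sqrt n\to\sqrt2$ in probability. By Royen's inequality and (4.1), all the conditions hold with probability at least

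$$\tfrac12\exp(-3b_1^2n^{2\theta})=e^{-o(n^2)}.$$

Comparing this with the chi-square lower tail, we find a matrix $G$ that satisfies (4.2) and $\|G\|_{\rm HS}^2\ge(1-o(1))n^2/2$. Replacing $G$ by $-G$ if necessary, we may assume $\operatorname{tr}G\le0$.

Set

$$A=I+\frac{2\theta b_1}{n}G,\qquad\Lambda'=A^{1/2}\Lambda.$$

Here $\omega=\|A-I\|_{\rm op}\to0$. For $|x|\le\omega$ we have $\log(1+x)\le x-(1-\omega)x^2/2$. Applying this to the eigenvalues of $A-I$ gives

$$\log\det A\le-(1-o(1))\theta^2b_1^2=-(4\theta^3-o(1))\log n.$$

As $\operatorname{covol}\Lambda'=10V_n\sqrt{\det A}$, the density estimate follows.

Let $\delta=(1-\theta)/2$ and $w=A^{1/2}v$. From (4.2) and the inequality $\log(1+x)\ge-|x|/(1-\omega)$ for $|x|\le\omega$, we obtain for large $n$

$$n\log\|w\|=y(v)+\frac n2\log\langle Ae_v,e_v\rangle\ge\Big(1-\frac\theta{1-\omega}\Big)y(v)\ge\delta y(v).$$

In particular,

$$\|w\|\ge1+\delta y(v)/n. \tag{4.3}$$

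*The cell.* Define

$$K=\Big\{x\in\mathbb R^n:\ |\langle x,e_w\rangle|\le\frac{\delta y(v)}{2n}\ \text{ for all }w=A^{1/2}v\ne0\Big\}.$$

For $x,x'\in K$, projecting onto $e_w$ and using (4.3) shows that $\|w+x-x'\|\ge1$. So the translates are separated as required.

Let $\tau=\delta b_2/(2n)$. By Royen's inequality, a centered Gaussian vector with covariance $\tau^2I$ lies in $K$ with probability at least $\Pi(b_2)$. Its density is at most $(2\pi\tau^2)^{-n/2}$, so (4.1) gives

$$\lambda(K)\ge(2\pi\tau^2)^{n/2}\exp(-3\sqrt n\log n).$$

Since $V_n\le(2\pi e/n)^{n/2}$, we conclude that

$$\log\frac{V_n}{\lambda(K)}\le\frac n2\log\frac{4en}{\delta^2\log n}+3\sqrt n\log n.\qquad\square$$

### (b) A Derivation of Theorem 1.2

Choose $\theta<1$ with $2\theta^3>\kappa$, and apply Lemma 3.2 to the lattice and cell of Lemma 4.1. The minimum distance exceeds one, so $\phi'<\Delta_n$. For $1\le\eta\le n^\kappa$ and large $n$, we have $\phi/\phi'\le n^{-\gamma}$ for some $\gamma=\gamma(\kappa)>0$. Therefore $\phi<\Delta_n$ and

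$$(1-n^{-\gamma})(f+Z)\le\frac n2\log\frac n{\log n}+O_\kappa(n).$$

This proves the bound on $f+Z$ in (1.8). Since $f\ge0$, we have $4Z-3\le2n\log n$, and Theorem 1.1 gives the bound on $\underline d$.

Finally, let $\eta_1=\beta n\log n$, and suppose that $Z-1>\eta/(4\beta)$ throughout $[1,\eta_1]$. The function $f$ is nonnegative and locally Lipschitz, and $Z-1$ is its derivative with respect to $\log\eta$ almost everywhere. Hence at $\eta_1$,

$$f+Z>\frac{\eta_1-1}{4\beta}+1+\frac{\eta_1}{4\beta}>\frac{n\log n}2.$$

This contradicts (1.8) for large $n$. □

## 5. Tightness in the Plane

In this section $n=2$ and all constants are absolute. The main step is to show that the cell construction gives the free energy near close packing up to a bounded error.

**Lemma 5.1.** *If $\varepsilon=a-1\le1$, then $f(\phi)\ge2\log(1/\varepsilon)-C$.*

*Proof.* Let $g_i=\min\{d_{i,6}-1,g_0\}$, where $g_0>0$ is a small constant. We first bound $\sum_ig_i$ by the classical method of truncated Voronoi cells.

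Consider the disk of radius $1/\sqrt3$ about $X_i$. The perpendicular bisector between $X_i$ and its $k$-th neighbor cuts off a cap of half-angle $\psi_k=\arccos(\sqrt3\,d_{i,k}/2)\le\pi/6$, where $\psi_k=0$ if the bisector misses the disk. The cap has area $\psi_kq(\psi_k)$, where

$$q(\psi)=\frac13\Big(1-\frac{\sin2\psi}{2\psi}\Big),\qquad q(0)=0.$$

The function $q$ is increasing on $[0,\pi/6]$, and $q'(\pi/6)>0$. No point is at distance less than $1/\sqrt3$ from three centers. So the caps do not overlap, and $\sum_k\psi_k\le\pi$. The Voronoi cell of $X_i$ consequently has area at least

$$\frac\pi3-\frac{5\pi}6q(\pi/6)-\frac\pi6q(\psi_6)=\frac{\sqrt3}2+\frac\pi6\big(q(\pi/6)-q(\psi_6)\big)\ge\frac{\sqrt3}2+cg_i.$$

Because $L^2/M\to a^2\sqrt3/2$, every admissible configuration with $M$ large satisfies

$$\sum_{i=1}^Mg_i\le C\varepsilon M. \tag{5.1}$$

Choose $g_0$ so small that, when $g_i<g_0$, the angles between consecutive directions to the six nearest neighbors of $X_i$ are at least $59^\circ$. They are then at most $65^\circ$. Represent the torus by $[0,L)^2$, and call a point *exceptional* if its first coordinate is below $2$. There are $O(L)$ exceptional points. Every other point with $g_i<g_0$ has two consecutive neighbors with smaller first coordinates, which we call its *parents*. The parent relation is acyclic.

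Partition the torus into at most $CM$ squares of side between $1/3$ and $1/2$. Each contains at most one center, so there are at most $M!\,C^M$ assignments of the labeled points to squares. Given an assignment, each point has boundedly many possible parents. There are thus at most $C^M$ ways to specify the exceptional points, the points with $g_i=g_0$, and the acyclic parent relation.

Fix these data. By (5.1), the volume of the corresponding configurations is at most $e^{CM}\int\prod_ie^{-g_i/\varepsilon}$, integrated over those configurations. For a point with parents at distances $r_1,r_2$, replace $g_i$ by the lower bound $\max(r_1,r_2)-1$. Keep only the constraints that $r_1,r_2\geq1$, that the angle between the parents lies in $[59^\circ,65^\circ]$, and that each point lies in its square.

Now integrate children before their parents. For fixed parents, the map $X_i\mapsto(r_1,r_2)$ is at most two-to-one and has Jacobian at least $\sin59^\circ>1/2$. Such a point therefore contributes at most

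$$4\int_1^\infty\!\!\int_1^\infty e^{-(\max(r_1,r_2)-1)/\varepsilon}\,dr_1\,dr_2=8\varepsilon^2.$$

A point with $g_i=g_0$ contributes at most $e^{-g_0/\varepsilon}\le C\varepsilon^2$, and an exceptional point at most one. Hence

$$Q_M(1)\le M!\,L^{-2M}C^M\varepsilon^{2M-O(L)}.$$

Since $M!\,L^{-2M}\le C^M$ and $L=o(M)$, the lemma follows. □

*Proof of Theorem 1.3.* Fejes Tóth (1965) proved the following: a family of disks with radii bounded above and away from zero, none containing the center of another in its interior, has density at most $2\pi/\sqrt3$. Apply this to the periodic lift of the disks with centers $X_i$ and radii $d_{i,1}$. It gives $\limsup E[d_{i,1}^2]\le a^2$, and so $\overline d\le a$. Theorem 1.1 with $\alpha=2$ now yields

$$1+\frac1{4(Z-1)}\le a^2,$$

which is the lower bound on $Z-1$.

For the upper bound, suppose first that $a\le2$. Use (3.3) with $a'=1+\varepsilon/2$. Then $1-(a'/a)^2\ge\varepsilon/4$, and Lemma 5.1 gives $\varepsilon Z/4\le C$.

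If $a>2$, then $\eta=4\Delta_2/a^2<0.91$. In (2.1), the numerator is at most $MV_2u$, and $W(1)\le MV_2$. By Lemma 2.2, the finite system satisfies $Z_M-1\le\eta/(2-2\eta)+o(1)$, uniformly for all diameters $\sigma\le1$. Integrating the right derivative of $\log Q_M(\sigma)$ and passing to the limit gives

$$f(\phi)-f(\sigma^2\phi)\le\frac{\eta}{2-2\eta}\log\sigma^{-2}.$$

Thus $Z-1\le\eta/(2-2\eta)\le C/a^2$.

In both cases $Z-1\le C/(a^2-1)$, where we may take $C\ge1$. Theorem 1.1 and the concavity of the square root give

$$\underline d\ge\int_0^1\Big(1+\frac s{2C}(a^2-1)\Big)^{1/2}ds\ge1+\frac{a-1}{4C}.$$

The last assertion follows from $\overline d-1\le a^2-1\le C/(Z-1)$. □

## 6. Discussion

### (a) Possible Improvements

Theorem 1.2 does not establish a phase transition in any fixed dimension, and it does not identify the equilibrium state. The lattice is used only to estimate the free energy. In particular, we have not determined whether the limiting states that violate (1.3) are ergodic and isotropic. The theorem also does not contradict the replica theory as a description of metastable amorphous states.

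We do not know whether the constant $1/2$ in (1.8) is optimal. To first order, the resulting threshold equals the density of the amorphous packings constructed by Campos *et al.* (2023). Nor do we decide whether (1.2) holds with its stated constant, or whether Theorem 1.3 has a three-dimensional counterpart.

### (b) Applications

Liitiäinen *et al.* (2008) suggested using nearest neighbor bounds to analyze packing fractions. The inequalities above give one such connection. Suppose that $\Delta_n\ge e^{\gamma n}2^{-n}$ for some $\gamma>0$ along a sequence of dimensions. Then (3.3) with $a'=e^{\gamma/2}$ gives $Z=O_\gamma(n)$ for $1\le\eta\le n^2$, and Theorem 1.1 gives $\underline d-1\ge c_\gamma/n^2$.

It follows that a proof of (1.3) at any one sequence of densities with $\eta/n\to\infty$ and $\eta\le n^2$ would imply $\Delta_n=2^{-n+o(n)}$. By Theorem 1.2, such a sequence must eventually satisfy $\eta\le2n\log n$.
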